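\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\half}{\tfrac12}
\newcommand{\X}{\mathfrak X(M)}
\newcommand{\cost}{\mathcal C}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimality conditions for ergodic control]{A short proof of the optimality conditions for ergodic control with quadratic cost on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ergodic control of a diffusion on a compact connected Riemannian manifold without boundary is considered, with quadratic control cost and with smooth drift, scalar potential and vector potential. Bierkens, Chernyak, Chertkov and Kappen showed that a smooth positive density and a smooth divergence free current are optimal precisely when they arise from a solution of a gauge invariant Hamilton-Jacobi-Bellman equation, or equivalently of a linear eigenvalue problem. We give a short proof. Sufficiency is a completion of the square. For necessity we exhibit one variation along which the derivative of the cost is a sum of two squares, whose vanishing is the assertion. Beyond integration by parts, the proof uses only the existence and uniqueness of invariant densities, which the formulation of the result already requires. The problems with fixed density and with fixed current are treated in the same way.
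\end{abstract}

\keywords{Ergodic control, Hamilton-Jacobi-Bellman equation, current density, vector potential, entropy production}
\subjclass[2020]{Primary 49K20; Secondary 93E20, 58J65}

\maketitle

\section{Introduction}

This paper concerns the minimization of the long term average cost of a diffusion on a compact manifold, where a control $u$ is added to a drift $b$ and the cost involves $\half\|u\|^2$, a scalar potential $V$ and a vector potential $A$. Bierkens, Chernyak, Chertkov and Kappen \cite{BCCK} pose this as a variational problem for the invariant density $\rho$ and the current density $J$. Their main result \cite[Propositions 4.4 and 4.14, Corollaries 4.5 and 4.15]{BCCK}, for smooth data, has two parts. Every solution $(\Psi,\lambda)$ of the gauge invariant Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{eq:hjb}
\half \div(\nabla\Psi - A) + \half\|\nabla\Psi - A\|^2 + \langle b, \nabla\Psi - A\rangle - V = \lambda
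\end{equation}
yields an optimal control $u = \nabla\Psi - A$, of cost $-\lambda$. Conversely, every smooth local extremum with $\rho>0$ is of this form. Our purpose is to prove both parts by a direct computation.

\subsection{Overview of earlier proofs}

The subject begins with the variational formula of Donsker and Varadhan \cite{DV} for the principal eigenvalue, and with its interpretation in terms of control by Holland \cite{Holland}. The vector potential is treated by a formal variation over density and current in \cite{CCBK}; for the related Level 2.5 large deviations see \cite{BC}.

In \cite{BCCK} sufficiency is proved by transforming $A$ away and computing a dual functional. Necessity is the longer part. The problem is extended to Sobolev spaces, Fr\'echet differentiability and regularity of the constraint are verified, and the Lagrange multiplier theorem in Banach spaces is applied. This produces $\Psi$ as a distribution, which is then seen to be smooth. Chetrite and Touchette \cite[Section III\,B]{CT} identify the optimizer starting from the principal eigenfunctions of a tilted generator, both by Lagrange multipliers and by a large deviations argument.

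The shortest rigorous route known to us is the verification argument, as used on the torus by Gomes \cite[Theorems 5 and 8]{Gomes}. One first proves that the HJB equation has a solution, and then compares an arbitrary minimizer with it through the case of equality in the Legendre inequality. For quadratic cost the comparison is a completion of the square, and our proof of sufficiency is this standard step. For necessity, however, the work lies in the existence theorem. It is obtained from a vanishing discount limit and nonlinear elliptic regularity, or, in the quadratic case, from the Krein-Rutman theorem. Another standard route would be to apply the Helmholtz-Hodge decomposition \cite[Chapter 6]{Warner} to the first variation.

\subsection{Invariant currents as variations}

Our proof of necessity needs none of these theorems. To associate a pair $(\rho,J)$ with a control at all, one has to know that every drift has an invariant density. We use this fact a second time, for the drift $u+A$. If $\sigma$ is the resulting density, then its current is divergence free, and may therefore serve as a variation of $J$. Stationarity in this direction forces $u+A=\nabla\Psi$, with the explicit function $\Psi=\half\log\sigma$.

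The identity behind this step is not new. It expresses the entropy production of a stationary diffusion as a square, and is the reason why zero entropy production implies a gradient drift; see \cite[Chapter 5]{JQQ}. Our contribution is to apply it to the auxiliary drift $u+A$, where it takes the place of the multiplier theorem. We have not seen it used in this way.

\subsection{Outline and aims of this paper}

Section~\ref{sec:setting} states the problem. The proof of the main result, Theorem~\ref{thm:main}, consists of an identity for the cost (Section~\ref{sec:reformulation}) and three short steps (Section~\ref{sec:hjb}). In Sections~\ref{sec:density} and~\ref{sec:current} we recover the theorems of \cite{BCCK} for fixed density and for fixed current, together with their converses. Section~\ref{sec:discussion} reviews what has been used. Appendix~\ref{app:calculus}, on which nothing else depends, shows that necessity can be proved even without invariant densities.

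\subsection{Notation}

Throughout, $(M,g)$ is a smooth compact connected Riemannian manifold without boundary, of dimension $n\geq1$, with volume measure $dx$. It need not be orientable. We write $\X$ for the smooth vector fields, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the pointwise inner product and norm. A \emph{density} is a smooth, strictly positive function of integral one. By the divergence theorem,
\begin{equation}\label{eq:orth}
\int_M \langle \nabla f, G\rangle \, dx = 0 \qquad \text{for } f\in C^\infty(M) \text{ and } G\in\X \text{ with } \div G = 0.
\end{equation}

\section{Problem setting}\label{sec:setting}

Fix $b,A\in\X$ and $V\in C^\infty(M)$. A control $u\in\X$ determines a diffusion $X$ with generator $\half\Delta+\langle b+u,\nabla\,\cdot\,\rangle$, which is charged the long term average of
\[ \big(V+\half\|u\|^2\big)(X_t)\,dt+\langle A(X_t),\circ\, dX_t\rangle. \]
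The description of this average by a density and a current rests on a classical fact \cite[Proposition V.4.5]{IW}.

\begin{proposition}[Invariant density]\label{prop:invariant}
For each $v\in\X$ there is exactly one smooth function $\rho\geq0$ with $\int_M\rho\,dx=1$ and $\div(\rho v-\half\nabla\rho)=0$. It is strictly positive.
\end{proposition}

We call $\rho$ the \emph{invariant density} of the drift $v$. A pair $(\rho,J)$ is \emph{admissible} if $\rho$ is a density, $J\in\X$ and $\div J=0$. The \emph{control} of the pair is the vector field $u$ defined by
\begin{equation}\label{eq:current}
J=\rho(b+u)-\half\nabla\rho .
\end{equation}
By Proposition~\ref{prop:invariant}, every $u\in\X$ is the control of exactly one admissible pair. The \emph{cost} of the pair is
\begin{equation}\label{eq:cost}
\cost(\rho,J)=\int_M\Big[\big(V+\half\|u\|^2\big)\rho+\langle A,J\rangle\Big]\,dx .
\end{equation}
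The ergodic theorem identifies \eqref{eq:cost} with the average above \cite[Section 3]{BCCK}. This serves only as motivation here, since the result to be proved concerns the following deterministic problem \cite[Problem 3.12]{BCCK}.

\begin{problem}\label{prob:main}
Find the admissible pairs of least cost.
\end{problem}

A \emph{variation} is a pair $(\zeta,G)\in C^\infty(M)\times\X$ with $\int_M\zeta\,dx=0$ and $\div G=0$. If $(\rho,J)$ is admissible, then so is $(\rho+t\zeta,J+tG)$ for small $|t|$, and its cost is a smooth function of $t$. We call $(\rho,J)$ \emph{stationary} if the derivative of this function at $t=0$ vanishes for every variation. A local minimum or maximum with respect to any vector space topology, such as the $C^\infty$ topology or a Sobolev topology, is stationary.

\section{Reformulation of the cost functional}\label{sec:reformulation}

For $w\in\X$ define the smooth function
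\[ H(w):=\half\div w+\half\|w\|^2+\langle b,w\rangle-V , \]
so that \eqref{eq:hjb} reads $H(\nabla\Psi-A)=\lambda$. We complete the square around an arbitrary vector field, which is not assumed to solve any equation.

\begin{lemma}\label{lem:square}
Let $(\rho,J)$ be admissible with control $u$, and let $w\in\X$. Then
\begin{equation}\label{eq:square}
\cost(\rho,J)=\int_M\Big[\half\|u-w\|^2\rho+\langle w+A,J\rangle-H(w)\rho\Big]\,dx .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:current}, the integrand of \eqref{eq:cost} minus the integrand of \eqref{eq:square} is
\[ \langle w,\rho(b+u)-J\rangle+\half\rho\div w=\half\langle w,\nabla\rho\rangle+\half\rho\div w=\half\div(\rho w), \]
which has integral zero.
\end{proof}

\begin{corollary}\label{cor:variation}
Let $(\rho,J)$ and $(\tilde\rho,\tilde J)$ be admissible, with controls $u$ and $\tilde u$. Then
\begin{equation}\label{eq:difference}
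\cost(\tilde\rho,\tilde J)-\cost(\rho,J)=\int_M\Big[\half\|\tilde u-u\|^2\tilde\rho+\langle u+A,\tilde J-J\rangle-H(u)(\tilde\rho-\rho)\Big]\,dx ,
\end{equation}
and for every variation $(\zeta,G)$,
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\Big|_{t=0}\cost(\rho+t\zeta,J+tG)=\int_M\Big[\langle u+A,G\rangle-H(u)\zeta\Big]\,dx .
\end{equation}
\end{corollary}

\begin{proof}
Apply \eqref{eq:square} with $w=u$ to both pairs and subtract. If $(\tilde\rho,\tilde J)=(\rho+t\zeta,J+tG)$, then $\tilde u-u=O(t)$ uniformly on $M$, because $\min\rho>0$. The first term in \eqref{eq:difference} is therefore $O(t^2)$.
\end{proof}

\section{Unconstrained optimization -- the HJB equation}\label{sec:hjb}

\subsection{Sufficient condition for optimality}

\begin{proposition}[HJB equation -- sufficiency]\label{prop:sufficient}
Let $(\Psi,\lambda)\in C^\infty(M)\times\R$ solve \eqref{eq:hjb}. Then every admissible pair $(\rho,J)$, with control $u$, satisfies
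\begin{equation}\label{eq:excess}
\cost(\rho,J)=-\lambda+\half\int_M\|u-(\nabla\Psi-A)\|^2\rho\,dx .
\end{equation}
Hence the pair with control $\nabla\Psi-A$ is the unique solution of Problem~\ref{prob:main}, and its cost is $-\lambda$.
\end{proposition}

\begin{proof}
Take $w=\nabla\Psi-A$ in \eqref{eq:square}. The second term integrates to zero by \eqref{eq:orth}, and the third to $-\lambda$.
\end{proof}

\subsection{Necessary condition for optimality}

The next lemma is the entropy production identity mentioned in the introduction.

\begin{lemma}\label{lem:test}
Let $\xi\in\X$ have invariant density $\sigma$. Put $\Psi=\half\log\sigma$ and $G=\sigma(\xi-\nabla\Psi)$. Then $\div G=0$ and
\[ \int_M\langle\xi,G\rangle\,dx=\int_M\|\xi-\nabla\Psi\|^2\sigma\,dx . \]
\end{lemma}

\begin{proof}
We have $G=\sigma\xi-\half\nabla\sigma$, which is divergence free by the definition of $\sigma$. By \eqref{eq:orth} we may thus replace $\xi$ by $\xi-\nabla\Psi$ on the left.
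\end{proof}

\begin{proposition}[HJB equation -- necessity]\label{prop:necessary}
Let $(\rho,J)$ be a stationary admissible pair, for instance a local extremum of $\cost$, and let $u$ be its control. Then $u=\nabla\Psi-A$ for a solution $(\Psi,\lambda)\in C^\infty(M)\times\R$ of \eqref{eq:hjb}.
\end{proposition}

\begin{proof}
Take $\sigma$, $\Psi$ and $G$ from Lemma~\ref{lem:test} with $\xi=u+A$. Let $\lambda$ be the mean value of $H(u)$ with respect to $dx$, and put $\zeta=\lambda-H(u)$. Then $(\zeta,G)$ is a variation, and $-\int_MH(u)\zeta\,dx=\int_M\zeta^2\,dx$. By stationarity and \eqref{eq:derivative},
\begin{equation}\label{eq:twosquares}
0=\int_M\|u+A-\nabla\Psi\|^2\sigma\,dx+\int_M\big(H(u)-\lambda\big)^2\,dx .
\end{equation}
So $u=\nabla\Psi-A$ and $H(u)=\lambda$.
\end{proof}

\subsection{The linear eigenvalue problem}

It remains to make the usual Cole-Hopf substitution. Let $\psi=e^\Psi$ and $w=\nabla\Psi-A$. Then $\psi w=\nabla\psi-A\psi$ and $\div(\psi w)=\psi\big(\div w+\|w\|^2+\langle A,w\rangle\big)$, so that
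\[ \psi H(w)=\half\div(\psi w)+\langle b-\half A,\psi w\rangle-V\psi . \]
Thus \eqref{eq:hjb} is equivalent to
\begin{equation}\label{eq:linear}
\half\div(\nabla\psi-A\psi)+\langle b-\half A,\nabla\psi-A\psi\rangle-V\psi=\lambda\psi .
\end{equation}
Together with Propositions~\ref{prop:sufficient} and~\ref{prop:necessary}, this proves the main result.

\begin{theorem}[Characterization of optimality]\label{thm:main}
Let $M$ be compact, connected and without boundary, and let $b$, $A$ and $V$ be smooth. For an admissible pair $(\rho,J)$ with control $u$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $(\rho,J)$ solves Problem~\ref{prob:main}.
\item[(ii)] $(\rho,J)$ is a local extremum of $\cost$ among admissible pairs.
\item[(iii)] $(\rho,J)$ is stationary.
\item[(iv)] $u=\nabla\Psi-A$ for a smooth solution $(\Psi,\lambda)$ of \eqref{eq:hjb}.
\item[(v)] $u=\nabla\log\psi-A$ for a smooth solution $(\psi,\lambda)$ of \eqref{eq:linear} with $\psi>0$.
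\end{itemize}
Moreover, every solution as in {\rm(iv)} or {\rm(v)} determines in this way the unique optimal pair, and the optimal cost is $-\lambda$.
\end{theorem}

\begin{remark}[Two misprints]
In the arXiv text of \cite[Proposition 4.4]{BCCK}, the expression $b+\nabla\Psi-u$ in the current should be $b+\nabla\Psi-A$. Also, the linear equation printed in \cite[Corollary 4.5]{BCCK} differs from \eqref{eq:linear} by a term $-\half\langle A,\nabla\psi\rangle$ on the left. This term cannot be present. If $b=0$, $V=0$ and $A=\nabla\varphi\not\equiv0$, then $(\varphi,0)$ solves \eqref{eq:hjb}, while $(e^\varphi,0)$ solves \eqref{eq:linear} and not the printed equation.
\end{remark}

\begin{remark}[Principal eigenvalue]\label{rem:eigenvalue}
On $M$, every operator $\half\Delta+\langle v,\nabla\,\cdot\,\rangle+c$ with smooth coefficients has a real eigenvalue with a smooth positive eigenfunction, called its principal eigenvalue \cite[Lemma 4.1]{AMS}. This fact is quoted as known in \cite{BCCK}, and we do not reprove it. It played no part in the proof above. Applied to the operator in \eqref{eq:linear}, it shows that Problem~\ref{prob:main} has a solution, and Theorem~\ref{thm:main} gives $\lambda^\star=-\min\cost$ for the principal eigenvalue. For $A=0$ this is the formula of \cite[Remark 4.17]{BCCK}.
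\end{remark}

\begin{remark}[Densities with zeros]
The duality argument of \cite{BCCK} is phrased for smooth $\rho\geq0$. To include this case, put $m=J+\half\nabla\rho-\rho b$ and read $\|u-w\|^2\rho$ as $\|m-\rho w\|^2/\rho$, also for $w=0$. At a zero of $\rho$ this is to mean $0$ if $m=0$ and $+\infty$ otherwise. Lemma~\ref{lem:square} and \eqref{eq:excess} hold with the same proofs. Thus $\cost\geq-\lambda$ on the larger class, and equality forces $m=\rho(\nabla\Psi-A)$. By Proposition~\ref{prop:invariant} the minimizer is the same as before. It exists by Remark~\ref{rem:eigenvalue}, and since $\|m\|^2/\rho$ is jointly convex in $(\rho,m)$, there is no other local minimum of finite cost.
\end{remark}

\section{Fixed density}\label{sec:density}

Each of the two squares in \eqref{eq:twosquares} belongs to one of the constrained problems of \cite{BCCK}. The first gives \cite[Theorem 5.3]{BCCK} and its converse. For $A=0$ the resulting equation is that of G\"artner \cite{Gartner}.

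\begin{theorem}\label{thm:density}
Let $(\rho,J)$ be admissible with control $u$. If $J$ is a local extremum of $\cost(\rho,\cdot)$ among divergence free fields, then $u=\nabla\Phi-A$ for some $\Phi\in C^\infty(M)$, and
\begin{equation}\label{eq:fixeddensity}
\Delta\Phi+\langle\nabla\log\rho,\nabla\Phi\rangle=\frac1\rho\Big(\half\Delta\rho-\div\big(\rho(b-A)\big)\Big).
\end{equation}
Conversely, if $u+A$ is a gradient, then $J$ minimizes $\cost(\rho,\cdot)$ among divergence free fields.
\end{theorem}

\begin{proof}
Use \eqref{eq:derivative} with $\zeta=0$ and with $G$ from Lemma~\ref{lem:test} for $\xi=u+A$. This gives $u+A=\nabla\Phi$, where $\Phi=\half\log\sigma$. In view of \eqref{eq:current}, equation \eqref{eq:fixeddensity} is then the condition $\div J=0$ divided by $\rho$. For the converse take $\tilde\rho=\rho$ in \eqref{eq:difference}. By \eqref{eq:orth} only the nonnegative first term remains.
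\end{proof}

\section{Fixed current density}\label{sec:current}

The second square gives \cite[Theorem 6.4]{BCCK}, which is derived informally there, and its converse. Put $W=V+\half\|b\|^2+\half\div b$.

\begin{theorem}\label{thm:current}
Let $(\rho,J)$ be admissible and $\phi=\sqrt\rho$. Then $\rho$ minimizes $\cost(\cdot,J)$ among densities if and only if, for some $\mu\in\R$,
\begin{equation}\label{eq:fixedcurrent}
\half\Delta\phi-(W+\mu)\phi=-\frac{\|J\|^2}{2\phi^3}.
\end{equation}
\end{theorem}

\begin{proof}
Let $u$ be the control of the pair and $v=b+u=\nabla\log\phi+\phi^{-2}J$. Using $\div J=0$, and noting that the terms in $\langle J,\nabla\phi\rangle$ cancel, we find
\[ H(u)=\half\div v+\half\|v\|^2-W=\frac{\Delta\phi}{2\phi}+\frac{\|J\|^2}{2\phi^4}-W . \]
So \eqref{eq:fixedcurrent} says that $H(u)=\mu$. If $\rho$ is a minimizer, let $\mu$ be the mean value of $H(u)$. Then \eqref{eq:derivative} with $(\zeta,G)=(\mu-H(u),0)$ gives $\int_M(H(u)-\mu)^2\,dx=0$. Conversely, if $H(u)$ is constant and $\tilde J=J$, only the nonnegative first term of \eqref{eq:difference} remains.
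\end{proof}

\section{Discussion}\label{sec:discussion}

The characterization of optimality comes down to two integrations by parts, in Lemmas~\ref{lem:square} and~\ref{lem:test}, and one derivative in a real variable. The multipliers are given by formulas: $\Psi$ is half the logarithm of the invariant density of $u+A$, and $\lambda$ is the mean of $H(u)$. No question of regularity arises for $\Psi$, and no solution of \eqref{eq:hjb} has to be known in advance.

The same formulas make sense at an admissible pair which is not optimal. The right hand side of \eqref{eq:twosquares} is then positive, so $-(\zeta,G)$ is a direction in which the cost strictly decreases.

Proposition~\ref{prop:invariant} is of course a result of linear elliptic theory. It is, however, the result by which a control is assigned a density in the first place, so that using it adds nothing to the prerequisites. Nor is it essential to the necessary condition, as the appendix shows.

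\appendix

\section{Necessity without invariant densities}\label{app:calculus}

At a stationary pair, the variation $(\lambda-H(u),0)$ shows that $H(u)$ equals its mean $\lambda$, and the variations $(0,G)$ show that $u+A$ is orthogonal to all divergence free fields. Proposition~\ref{prop:necessary} therefore also follows from the classical lemma below. We prove it by calculus and linear algebra, using Bogovski\u{\i}'s formula and its duality with the Poincar\'e integral; see \cite{CM}. With this replacement, the equivalence of (i)--(v) in Theorem~\ref{thm:main} uses no theorem on differential equations.

\begin{lemma}
Let $\xi\in\X$ satisfy $\int_M\langle\xi,G\rangle\,dx=0$ for all $G\in\X$ with $\div G=0$. Then $\xi=\nabla\Psi$ for some $\Psi\in C^\infty(M)$.
\end{lemma}

\begin{proof}
By hypothesis, $\ell(\div Y):=-\int_M\langle\xi,Y\rangle\,dx$ is a well defined linear functional on $\{\div Y:Y\in\X\}$. Extend it linearly to $C^\infty(M)$; no continuity is required. It suffices to find $\Psi\in C^\infty(M)$ with $\ell(f)=\int_M\Psi f\,dx$ for all $f$, since then $\int_M\langle\nabla\Psi-\xi,Y\rangle\,dx=0$ for all $Y$. It is enough to do so locally, because local representatives agree on overlaps and $f$ can be split by a partition of unity.

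Let $U$ be a coordinate ball, with $dx=\gamma(z)\,dz$ and $\xi_i=g_{ij}\xi^j$, and sum over repeated indices. For $\varphi\in C_c^\infty(U)$ put $T\varphi=\ell(\varphi/\gamma)$. For $B\in C_c^\infty(U;\R^n)$ we have $\div(B/\gamma)=\partial_iB^i/\gamma$, hence $T(\partial_iB^i)=-\int\xi_iB^i\,dz$. Fix $\eta\in C_c^\infty(U)$ with $\int\eta\,dz=1$ and set
\[ B(z)=\int_0^1\!\!\int_{\R^n}\varphi\big(z+(1-t)h\big)\,\eta(z-th)\,h\;dh\,dt . \]
This field is smooth and supported in the convex hull of $\supp\varphi\cup\supp\eta$, a compact subset of $U$. On the product $\varphi(z+(1-t)h)\,\eta(z-th)$ the operator $h^i\partial/\partial z^i$ acts as $-\partial/\partial t$. Therefore $\partial_iB^i=\eta\int\varphi\,dz-\varphi$. Apply $T$ and substitute $p=z+(1-t)h$, $q=z-th$, which preserves Lebesgue measure. The result is $T\varphi=\int\Psi\varphi\,dp$, where
\[ \Psi(p)=T\eta+\int_U\eta(q)\int_0^1\xi_i\big(q+t(p-q)\big)\,(p-q)^i\,dt\,dq \]
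is smooth on $U$. Taking $\varphi=f\gamma$ gives $\ell(f)=\int_M\Psi f\,dx$ for all $f\in C_c^\infty(U)$.
\end{proof}

\end{document}
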